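# Exact Worst-Case Tails for Gibbs Distributions under Gaussian Score Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated Gaussian errors in the scores of a Gibbs distribution produce a random forward Kullback–Leibler (KL) error. After normalization and centering, its moment-generating function (MGF) is known to be at most that of a centered Gamma variable of shape 1/2 at positive arguments. We strengthen this theorem in two ways. First, the comparison holds for every convex loss with a convex derivative, although it fails for general convex losses. Second, above an explicit universal level it holds for the tail probabilities themselves, with constant one, with or without centering. This determines the worst-case tail exactly over all finite action sets, priors, temperatures, correlations and noise magnitudes. The tail bound derived from the MGF exceeds it by an unbounded factor. The resulting KL certificate is optimal at small failure probabilities, and at 95% confidence its constant falls from 5.11 to 3.59.

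## 1 Introduction

A softmax decision rule computed from noisy scores differs from its population version. For jointly Gaussian noise, Anonymous (2026) measures the difference by a normalized KL divergence $W$. The main theorem of that paper is

$$\mathbb Ee^{s(W-\mathbb EW)}\le \mathbb Ee^{s(Q-1/2)}\quad(0\le s<1),\qquad Q=Z^2/2,\quad Z\sim N(0,1).\tag{1}$$

The right side cannot be reduced. A stability certificate, however, needs a tail probability, and an optimal MGF does not determine one. We therefore ask: *what is the largest possible probability of a large KL error?*

The contributions are:

- We extend (1) to all convex losses with convex derivative (Theorem 3.1). This yields tail bounds of the correct order.
- We prove that the worst-case tails of $W$ and $W-\mathbb EW$ equal those of $Q$ and $Q-1/2$ at every level $y\ge18$ (Theorem 3.2).
- We show that some restriction on the loss, and some restriction on the level, are necessary (Proposition 3.4).

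## 2 Problem setup: the KL error of a noisy Gibbs decision

Let $p$ be a Gibbs distribution on a finite set, with all $p_i>0$, at temperature $\tau>0$. Write the score errors as $\xi_i=\langle a_i,G\rangle$ with $G\sim N(0,I_d)$. The noisy rule is $\widehat p_i\propto p_ie^{\xi_i/\tau}$. Following Anonymous (2026), set

$$B=\tau D(p\|\widehat p),\qquad \Delta^2=\max_{i,j}\operatorname{Var}(\xi_i-\xi_j),\qquad c=\frac{\Delta^2}{4\tau},\qquad W=\frac Bc .$$

If $\Delta=0$ then $B=0$. A *model* is any choice of these data with $\Delta>0$.

The features $x_i=2(a_i-\sum_jp_ja_j)/\Delta$ have $p$-mean zero and diameter two. After restricting $G$ to their span, we may assume that they span $\mathbb R^d$. Then $W=W(G)$, where

$$W(g)=\frac{h(\sqrt v\,g)}{v},\qquad h(z)=\log\sum_ip_ie^{\langle x_i,z\rangle},\qquad v=\frac{\Delta^2}{4\tau^2}.$$

Differentiation gives $\nabla W=v^{-1/2}\sum_i\widehat p_ix_i$ and $\nabla^2W=\operatorname{Cov}_{\widehat p}(x)$. Thus $W$ is smooth and strictly convex, with minimum $W(0)=0$, and $|\nabla W|^2\le4/v$.

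We write $\bar F(y)=\mathbb P\{Q>y\}$, $y_\pm=\max(\pm y,0)$ and $P_wf(z)=\mathbb Ef(z+\sqrt w\,G)$.

## 3 From the Gamma MGF bound to exact tails

### 3.1 The Chernoff bound as a baseline

Optimizing (1) over $s$ gives $\mathbb P\{W-\mathbb EW>y\}\le\sqrt{1+2y}\,e^{-y}$. The benchmark $Q-1/2$ itself has tail $\bar F(y+1/2)$. The ratio of the two is about 78 at $y=18$ and grows like $\sqrt{2\pi e}\,y$. The next results remove this gap.

### 3.2 Main results

Let $\mathcal F$ be the class of convex $C^1$ functions on $\mathbb R$ whose derivative is convex.

**Theorem 3.1 (Gamma comparison).** *For every model and every $\phi\in\mathcal F$,*

$$\mathbb E\phi(W-\mathbb EW)\le\mathbb E\phi(Q-1/2).\tag{2}$$

The choice $\phi(y)=e^{sy}$ recovers (1). The class also contains $(y-a)_+^k$ for all real $a$ and $k\ge2$.

**Theorem 3.2 (Exact worst-case tails).** *For every $y\ge18$,*

$$\sup_{\rm models}\mathbb P\{W-\mathbb EW>y\}=\bar F(y+1/2),\qquad \sup_{\rm models}\mathbb P\{W>y\}=\bar F(y).\tag{3}$$

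The second identity needs no allowance for the mean, although $\mathbb EW$ can exceed $\mathbb EQ$. At lower levels, Theorem 3.1 gives the following bounds.

**Corollary 3.3 (Deviations at moderate levels).** *In every model,*

$$\mathbb P\{W-\mathbb EW\ge y\}\le\tfrac12\bar F(y-\tfrac32)\quad(y\ge\tfrac32),\qquad \mathbb P\{W-\mathbb EW\ge y\}\le\frac1{8(y-1)^2}\quad(y>1).$$

The ratio of the first bound to $\bar F(y+1/2)$ is bounded and tends to $e^2/2$.

**Proposition 3.4 (Sharpness).** *Two equally weighted actions approach equality in (2) and (3) as $v\downarrow0$. Three equally weighted actions with equidistant features and small $v$ violate:*

- *inequality (2) for the convex loss $(y+1/2)_+$;*
- *the first identity in (3) at $y=1/2$;*
- *the second identity in (3) at $y=2$.*

## 4 Why the comparisons hold at every noise level

Complete proofs are in Appendices A–C. They use three main ideas.

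**A noncentral chi-square supersolution.** As in the proof of (1), we reveal $G$ along a Brownian path. We compare the unrevealed part of $W$ with $\sqrt a\,Z+\lambda(Z^2-1)/2$. Here $a$ follows the current gradient and $\lambda$ measures the remaining curvature. For losses in $\mathcal F$, the Itô drift splits into three nonpositive terms.

**Pinsker's inequality with a geometric remainder.** The benchmark $g^2/2$ has Laplacian one, whereas the Laplacian of $W$ can approach two. We show that a Laplacian above one forces slack in the Pinsker-type bound $|\nabla W|^2\le2W$ and in its reverse-KL counterpart. On high level sets, this slack outweighs the excess curvature.

**Flux through level sets.** We use a vector field whose Gaussian divergence equals one for the benchmark. The slack bounds its flux through $\{W=16\}$. We then deform it into a normal field of constant length on $\{W=y\}$, which bounds the Gaussian perimeter of that surface. A mean-curvature estimate converts perimeter into tail probability. Each of these steps is exact for the benchmark, so no constant is lost.

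## 5 Consequences for decision making

Let $\kappa(\delta)$ be the least number such that every model satisfies

$$\mathbb P\Big\{D(p\|\widehat p)>\frac{\Delta^2}{4\tau^2}\kappa(\delta)\Big\}\le\delta .$$

Write $z_{1-\delta}$ and $\chi^2_{1,1-\delta}$ for normal and chi-square quantiles. Since $\mathbb EW\le1$ by (6) below, Section 3 gives

$$\tfrac12\chi^2_{1,1-\delta}\le\kappa(\delta)\le\tfrac52+\tfrac12z_{1-\delta}^2\quad(\delta\le\tfrac12),\qquad \kappa(\delta)=\tfrac12\chi^2_{1,1-\delta}\quad(\delta\le\mathbb P\{|Z|>6\}).$$

At $\delta=0.05$, the three-action example and the second bound of Corollary 3.3 give

$$1.99<\tfrac23\log20\le\kappa(0.05)\le2+\sqrt{5/2}<3.59 .$$

The constant obtained from (1) is 5.11. In the primary example of Anonymous (2026), with unit noise, $\tau=0.2$ and KL target $0.05$, the sufficient sample size per action falls from 1,277 to 896.

The unknown-covariance and planning certificates of that paper, its equations (25) and (32), use (1) only through this constant. They therefore hold with $\kappa(\delta)$ in its place.

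## 6 Related work

**Gibbs stability.** The closest work is Anonymous (2026). The normalization, the gradient martingale, the binary extremizer, inequality (4) and Lemma A.2 come from that paper. We include proofs, with a concavity argument replacing its polynomial certificates. It also proves full convex order for collinear features; Proposition 3.4 shows that this does not extend to the plane. Götze and Sambale (2020) prove general second-order exponential bounds with larger constants.

**Gaussian quadratic forms.** Székely and Bakirov (2003) and Hallman (2024) study extremal tails of quadratic forms. We borrow their device of differentiating a Laplace transform so that independent exponential variables appear. Pang (2026), which we know through its description in Anonymous (2026), gives Gamma bounds for quadratic forms. We claim no novelty for the quadratic case. At positive noise, $W$ is not quadratic.

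**Tools.** Passing from losses $(y-a)_+^2$ to tails follows Pinelis (1998) and Bentkus (2004). Klein, Ma and Privault (2006) use Itô calculus for comparisons of this type. The mixture-path formula for KL and its combination with the Hammersley–Chapman–Robbins inequality appear in Nishiyama and Sason (2020). Our perimeter-to-tail step is the Gaussian Heintze–Karcher argument (Morgan, 2005).

## 7 Discussion and conclusion

The balanced two-action problem is the worst case for all losses in $\mathcal F$ and for all sufficiently high tails. We do not claim that the threshold 18 is optimal. It corresponds to a failure probability of about $2\cdot10^{-9}$, and the best threshold for the uncentered identity lies between 2 and 18. The exact value of $\kappa(\delta)$ at conventional confidence levels remains open.

## A Proof of Theorem 3.1

### A.1 Covariance and smoothing bounds

**Lemma A.1 (Covariance bounds).** *Let $X$ be centered with support diameter at most two. Let $C$ be its covariance and $T=\operatorname{tr}C$. Then*

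$$\operatorname{Var}|X|^2\le2\big[1-(T-1)^2-\operatorname{tr}C^2\big].\tag{4}$$

*In particular, $T\le2$ and $\operatorname{tr}C^2\le1$. For a unit vector $n$, put $\lambda=n^\top Cn$ and $\nu=T-\lambda$. Then*

$$\lambda+\nu/3\le1.\tag{5}$$

*Proof.* Let $X'$ be an independent copy of $X$. Inequality (4) rearranges

$$2\operatorname{Var}|X|^2+4T^2+4\operatorname{tr}C^2=\mathbb E|X-X'|^4\le4\mathbb E|X-X'|^2=8T.$$

For (5), write $X=Yn+X_\perp$ with $X_\perp\perp n$, and let $f=|X_\perp|^2$. Expand $\mathbb E[(Y-Y')^2|X-X'|^2]\le8\lambda$ and drop the nonnegative term $4|\mathbb EYX_\perp|^2$. This gives

$$\mathbb EY^4+\mathbb EY^2f+3\lambda^2+\lambda\nu\le4\lambda .$$

Suppose $\nu>3(1-\lambda)$. Then $\lambda>0$, because $\nu\le2$. Averaging $|X-X'|^2\le4$ over $X'$ gives $f\le4-\lambda-\nu\le L:=3\lambda+\nu$.

The inequality $Y^2f+(L/3-Y^2)^2\ge Lf/9$ is affine in $f$ and holds at $f=0$ and $f=L$. It therefore holds almost surely. Taking expectations gives $\mathbb EY^4+\mathbb EY^2f\ge\lambda^2+\lambda\nu/3$. Hence $4\lambda^2+4\lambda\nu/3\le4\lambda$, a contradiction. ∎

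Let $T(z)=\operatorname{tr}\nabla^2h(z)$, and let $X$ be the centered feature under the law tilted by $z$. The derivatives of $h$ are cumulants. Thus $\nabla T=\operatorname{Cov}(X,|X|^2)$ and $\operatorname{tr}\nabla^2T=\operatorname{Var}|X|^2-2\operatorname{tr}C^2\ge-2$. The heat equation gives $P_wT(0)\ge T(0)-w$ and $\mathbb EW=\frac1{2v}\int_0^vP_wT(0)\,dw$. Consequently

$$\frac{1+\omega}2-\frac v4\le\mathbb EW\le1,\qquad\text{where }\ \omega:=\operatorname{tr}\operatorname{Cov}_p(x)-1.\tag{6}$$

**Lemma A.2 (Smoothing bounds; Anonymous, 2026).** *Define $b(w)=(2y-1)/y^4$, where $y\ge1$ solves $y^2(y-1)=w$. Then $\|P_w\nabla^2h\|_{\rm HS}^2\le b(w)$ everywhere. For $v\le8$,*

$$|\mathbb E\nabla W|^2+I(v)\le\tfrac12,\qquad I(v):=\int_0^1q\,b(vq)\,dq.\tag{7}$$

*Proof. The Hessian.* Let $\bar C=P_w\nabla^2h(z)$. The Gaussian average of the tilted laws has covariance

$$C_*=\bar C+\operatorname{Cov}\big(\nabla h(z+\sqrt wG)\big)\succeq N:=\bar C+w\bar C^2,$$

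by projection onto linear functions of $G$. We claim that $\operatorname{tr}N^2+(\operatorname{tr}N-1)^2\le1$. If $\operatorname{tr}N\le1$, use $\operatorname{tr}N^2\le(\operatorname{tr}N)^2$. Otherwise both terms are at most those of $C_*$, and (4) applies.

Put $\ell=\operatorname{tr}\bar C^2/\operatorname{tr}\bar C$. Then $\operatorname{tr}N=(1+w\ell)\operatorname{tr}\bar C$. Jensen's inequality, with weights proportional to the eigenvalues, gives $\operatorname{tr}N^2\ge\ell(1+w\ell)^2\operatorname{tr}\bar C$. The claim now yields $\operatorname{tr}\bar C^2\le2\ell/(1+w\ell)-\ell^2$. The right side has maximum $b(w)$, attained at $\ell=y^{-2}$.

*The mean gradient.* Take $z=0$, $a(w)=P_w\nabla T(0)$ and $\rho=\|\bar C\|_{\rm op}$. The same projection gives $P_w[(T-1)^2](0)\ge w|a|^2$. Cauchy–Schwarz, (4) and Jensen give $|a|^2\le2\rho(1-\rho^2-w|a|^2)$. Therefore

$$|a(w)|^2\le\gamma(w):=\max_{0\le\rho\le1}\frac{2\rho(1-\rho^2)}{1+2w\rho}.$$

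By the heat equation, $\mathbb E\nabla W=\frac1{2\sqrt v}\int_0^va$. So $|\mathbb E\nabla W|^2\le D(v):=\frac1{4v}(\int_0^v\sqrt\gamma)^2$. The maximizer $\rho(w)$ satisfies $3\rho^2+4w\rho^3=1$, and $\gamma=4\rho^3$. Substitution gives

$$\int_0^v\sqrt\gamma=\rho(v)^{-3/2}+3\rho(v)^{1/2}-2\cdot3^{3/4}.$$

*Closure by concavity.* The function $1/\gamma$ is an infimum of affine functions, hence concave. The function $1/b$ is concave because its derivative $2y^2/(2y-1)^2$ decreases. Power means of negative order preserve concavity of positive functions. Thus $v/D(v)=4(\int_0^1\sqrt{\gamma(vq)}\,dq)^{-2}$ and $1/I(v)$ are concave.

The inequality $v/D(v)\ge4+2v$ holds at $v=0$, where the left side has limit $3\sqrt3$. It also holds at $v=259/32>8$, where $\rho=2/7$ and $\int_0^v\sqrt\gamma<3.6$. So it holds on $[0,8]$.

Checking $y=1$ and $y=2.4$ gives $1/b(w)\ge1+0.9w$ on $[0,8]$. Hence $I(8)\le(7.2-\log8.2)/7.2^2<1/10$. Since $I(0)=1/2$, concavity gives $I(v)\le1/(2+v)$ on $[0,8]$. Finally, $\frac v{4+2v}+\frac1{2+v}=\frac12$. ∎

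### A.2 A noncentral chi-square supersolution

For now, let $\phi$ be smooth, with $\phi'',\phi'''\ge0$ and bounded derivatives of every order at least two. For $a,\lambda\ge0$, define

$$U(y,a,\lambda)=\mathbb E\phi\big(y+\sqrt a\,Z+\lambda(Z^2-1)/2\big).$$

Let $Rf(y)=\mathbb Ef(y+\lambda\mathcal E)$, with $\mathcal E$ standard exponential. Integration by parts gives $R-\mathrm{Id}=\lambda R\partial_y$. The functions $u_1=RU_{yyy}$ and $u_2=R^2U_{yyy}$ are nonnegative.

The random shift in $U$ has log-MGF

$$-\frac{\lambda s}2-\frac12\log(1-\lambda s)+\frac{as^2}{2(1-\lambda s)},$$

and $R$ multiplies $e^{sy}$ by $(1-\lambda s)^{-1}$. Differentiating in $a$ and $\lambda$ gives, for $a,\lambda>0$,

$$U_a=\tfrac12RU_{yy},\qquad U_\lambda=\lambda U_a+\tfrac a2u_2.\tag{8}$$

These identities hold first for imaginary exponentials. They extend to compactly supported smooth functions by Fourier inversion, and to $\phi$ by a cutoff. In particular $U_a\ge0$, and

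$$U_a-\tfrac12U_{yy}=\tfrac\lambda2u_1,\qquad U_{ya}=\tfrac12u_1,\qquad U_{aa}=\frac{u_2-u_1}{4\lambda}.\tag{9}$$

By (8), the derivative of $\lambda\mapsto U(0,(1-\lambda^2)/2,\lambda)$ on $(0,1)$ is $au_2/2\ge0$. Together with $U_a\ge0$ and continuity, this proves

$$a+\lambda^2/2\le1/2\quad\Longrightarrow\quad U(0,a,\lambda)\le U(0,0,1)=\mathbb E\phi(Q-1/2).\tag{10}$$

**Lemma A.3 (Martingale comparison).** *In every model,*

$$\mathbb E\phi(W-\mathbb EW)\le U\big(0,|\mathbb E\nabla W|^2,\sqrt{2I(v)}\big).$$

*Proof.* Let $(G_t)$ be standard Brownian motion and $q=1-t$. Put

$$Y=P_qW(G_t)-\mathbb EW,\qquad M=P_q\nabla W(G_t),\qquad H=P_q\nabla^2W(G_t).$$

Then $dY=M\cdot dG_t$ and $dM=H\,dG_t$. Lemma A.2 gives $\|H\|_{\rm HS}^2\le b:=b(vq)$. For $\eta>0$, set

$$a=\eta+q|M|^2,\qquad\lambda=\Big(\eta+2\int_0^qs\,b(vs)\,ds\Big)^{1/2}.$$

By Itô's formula, the drift of $U(Y,a,\lambda)$ is

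$$\tfrac12|M|^2U_{yy}+(q\|H\|_{\rm HS}^2-|M|^2)U_a+2qM^\top HM\,U_{ya}+2q^2|HM|^2U_{aa}-\frac{qb}\lambda U_\lambda .$$

By (8) and (9), this equals

$$-\frac{u_1}{2\lambda}|\lambda M-qHM|^2-q\big(b-\|H\|_{\rm HS}^2\big)U_a-\frac{qu_2}{2\lambda}\big(ba-q|HM|^2\big).$$

All three terms are nonpositive, since $|HM|^2\le b|M|^2$. The stochastic integrals are martingales, because $M$ and $H$ are bounded and the derivatives of $U$ grow polynomially. Take expectations at $t=0$ and $t=1$, and let $\eta\downarrow0$. ∎

*Proof of Theorem 3.1.* First take $\phi$ as above. For $v\le8$, combine Lemma A.3, (7) and (10). For $v>8$ we have $|M|^2\le4/v<1/2$. Then $U(Y,q/2,0)$ has drift $\frac12(|M|^2-\frac12)U_{yy}\le0$. Hence $\mathbb E\phi(W-\mathbb EW)\le U(0,1/2,0)$, and (10) applies again.

Mollification now gives (2) for every $(y-a)_+^2$. Both variables in (2) are centered, so we may subtract the tangent at zero. Thus (2) holds for the nonnegative function $\phi_a$ defined by $\phi_a(0)=\phi_a'(0)=0$ and $\phi_a''=\mathbf 1_{(a,\infty)}$. Monotone convergence covers $a=-\infty$.

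For general $\phi\in\mathcal F$, the right derivative of $\phi'$ is nonnegative and nondecreasing. So $\phi$ is an affine function plus a positive mixture of the $\phi_a$. Tonelli's theorem completes the proof. ∎

## B Proof of Theorem 3.2

### B.1 Slack in Pinsker's inequality

At a point $g\ne0$, define

$$W^*=\frac{D(\widehat p\|p)}v,\qquad u=\tfrac12|\nabla W|^2,\qquad\varepsilon=W-u,\qquad\varepsilon^*=W^*-u,$$

$$n=\frac{\nabla W}{|\nabla W|},\qquad\theta=\operatorname{tr}\nabla^2W-1,\qquad\nu=\operatorname{tr}\nabla^2W-n^\top\nabla^2W\,n .$$

Direct calculation gives $W=D(p\|\widehat p)/v$ and $g\cdot\nabla W=W+W^*$. The constant $\omega$ is defined in (6).

**Lemma B.1 (Pinsker remainders).** *At every $g\neq0$,*

$$\nu\ge\tfrac32\theta_+,\qquad\varepsilon\ge\tfrac29\nu W,\qquad\varepsilon^*\ge\tfrac19\nu W^*,\tag{11}$$

$$\varepsilon+\varepsilon^*\ge\tfrac13W\theta_++2u\Big(\frac{\omega_+}4+\frac{vW}9\Big),\tag{12}$$

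$$\varepsilon^*+\tfrac13\varepsilon\ge\frac{(\theta-\omega)_+^2}{6v}.\tag{13}$$

*Proof.* Let $\mu_s=(1-s)p+s\widehat p$ and $\chi(s)=\sum_i(\widehat p_i-p_i)^2/\mu_{s,i}$. All integrals in this proof are over $s\in[0,1]$. The function $\chi$ is the second derivative of $\sum_i\mu_{s,i}\log\mu_{s,i}$. Taylor's formula gives

$$vW=\int s\chi,\qquad vW^*=\int(1-s)\chi .$$

For any function $f$ on the actions, Cauchy–Schwarz gives

$$(\mathbb E_{\widehat p}f-\mathbb E_pf)^2\le\chi(s)\operatorname{Var}_{\mu_s}f.\tag{14}$$

Put $m=\sum_i\widehat p_ix_i$ and $M=|m|^2=2vu$. Let $\lambda_s,\nu_s,T_s$ be the quantities of Lemma A.1 for the centered features under $\mu_s$, in direction $n$. Thus $T_0=1+\omega$, $T_1=1+\theta$ and $\nu_1=\nu$. Since $m$ is parallel to $n$,

$$\nu_s=(1-s)\nu_0+s\nu_1,\qquad\lambda_s=(1-s)\lambda_0+s\lambda_1+s(1-s)M .$$

Taking $f=\langle x,n\rangle$ in (14) gives $\chi(s)\ge M/\lambda_s$. Apply Jensen's inequality with the densities $2s$, $2(1-s)$ and $1$:

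$$\frac uW\le\int2s\lambda_s,\qquad\frac u{W^*}\le\int2(1-s)\lambda_s,\qquad\frac{2u}{W+W^*}\le\int\lambda_s=\lambda_{1/2}-\frac M{12}.\tag{15}$$

*Proof of (11).* By (5), $\nu_s\ge\frac32(T_s-1)_+$ and $\lambda_s\le1-\nu_s/3\le1-s\nu/3$. Insert the latter bound into the first two inequalities of (15).

*Proof of (12).* Put $J=W+W^*$ and $j=\varepsilon+\varepsilon^*=J-2u$. The last inequality in (15) and the bounds just stated give $j\ge J\zeta$, where

$$\zeta=\frac{\theta_+}4+\frac{\omega_+}4+\frac{vu}6 .$$

Independent features drawn from $p$ and $\widehat p$ have mean squared distance $T_0+T_1+M\le4$. Also $(T-1)_+\le T/2$ on $[0,2]$. Hence $\zeta\le(T_0+T_1)/8+M/12\le1/2$.

By (11), $J\ge2u$ and $J\ge2W-j$. The first bound gives $j\ge2u\zeta$. The second gives $j\ge2W\zeta/(1+\zeta)\ge\frac43W\zeta$. So $j\ge\max(2u,\frac43W)\zeta$. Use $2u$ on the middle term of $\zeta$ and $\frac43W$ on the other two.

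*Proof of (13).* Take $f=|x-sm|^2$ in (14). Its change of mean is $k_s:=\theta-\omega+(1-2s)M$. By (4), its variance is at most $2(1-\lambda_s^2)\le4(1-\lambda_s)$. Thus $k_s^2\le4(1-\lambda_s)\chi(s)\le4(\chi(s)-M)$.

The weight $1-2s/3$ has integral $2/3$, and the weighted mean of $k_s$ is $\theta-\omega+M/6$. Jensen's inequality gives

$$\varepsilon^*+\frac\varepsilon3=\frac1v\int\Big(1-\frac{2s}3\Big)(\chi-M)\ge\frac{(\theta-\omega+M/6)^2}{6v}\ge\frac{(\theta-\omega)_+^2}{6v}.\qquad∎$$

### B.2 The flux through a fixed level

For a vector field $V$, put $\mathcal LV=\operatorname{div}V-g\cdot V$. Let $\sigma$ be surface measure weighted by the Gaussian density. For $y>0$, the set $\{W\le y\}$ is a smooth convex body with outer normal $n$. For locally Lipschitz $V$, the divergence theorem gives

$$\int_{\{W=y\}}V\cdot n\,d\sigma=\mathbb E[\mathcal LV;\,W\le y].$$

Define

$$A(y)=\frac{e^y}{\sqrt{2y}}\int_0^{\sqrt{2y}}e^{-z^2/2}dz=\sum_{k\ge0}\frac{(2y)^k}{(2k+1)!!}.$$

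The series shows that $2yA'=1+(2y-1)A$, which is a Stein equation for $Q$. It also shows that $0\le A-1\le\frac23yA$. Below, $A$ without an argument means $A(W)$.

For $V_0=A\nabla W$ we have $\mathcal LV_0=2uA'+A(1+\theta-W-W^*)$. The differential equation turns this into

$$\mathcal LV_0=1+A(\theta-S),\qquad S=\varepsilon^*+\ell\varepsilon,\qquad\ell=1-\frac{A-1}{WA}.\tag{16}$$

Here $\max(\frac13,1-\frac1W)\le\ell\le1$.

**Lemma B.2 (Flux bound).** *Let $\Psi=\int_{\{W=16\}}V_0\cdot n\,d\sigma$ and $\eta=\omega_-+v/2$. Then*

$$\Psi+\mathbb P\{W>16\}\le1-(1-e^{-\eta})\,\mathbb P\{W\le4\}.$$

*Proof. Step 1: the possible loss.* We show that everywhere

$$A(\theta-S)\le b_0:=2.55\,\omega_+-\omega_-+11.5\,v.\tag{17}$$

By (13), $\theta\le\omega+\sqrt{6vS}$. If $\theta\le S$, then $A(\theta-S)\le\theta-S\le\omega+3v/2\le b_0$.

Now suppose $\theta>S$, so that $0<\theta\le1$. Then $\theta\le\omega+\sqrt{6v\theta}\le\omega+\theta/3+9v/2$, which gives

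$$\theta\le\tfrac32\omega+\tfrac{27}4v.\tag{18}$$

By (11), $\varepsilon\ge W\theta/3$ and $\varepsilon^*\ge k(W-\varepsilon)$, where $k=\theta/(6-\theta)\le1/5<\ell$. Therefore

$$S\ge kW+(\ell-k)\frac{W\theta}3\ge W\theta\Big(\frac\ell3+\frac2{15}\Big).$$

Substituting the definition of $\ell$ gives

$$A(\theta-S)\le\theta\Big[\frac{(20-7W)A}{15}-\frac13\Big].$$

In the expansion

$$(20-7y)A(y)=20+\tfrac{19}3y+\tfrac23y^2-\tfrac{12}{35}y^3-\tfrac{184}{945}y^4-\cdots,$$

all coefficients from degree three onward are negative. On $[0,\infty)$, elementary maximization gives $\frac23y^2-\frac13y^3\le\frac{32}{81}$ and $\frac{19}3y-\frac16y^4\le\frac{19}4(\frac{19}2)^{1/3}<10.1$. The expansion is thus below $30.5$, and $A(\theta-S)\le1.7\,\theta$. With (18), this proves (17).

*Step 2: the gain above level four.* Define $\Gamma(y)=0$ for $y\le4$, and for $y>4$ set

$$\Gamma(y)=\int_4^y\Big(1-\frac1z\Big)\Big(\frac{\omega_+}4+\frac{vz}9\Big)dz .$$

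For $W>4$, inequality (12) gives

$$S\ge(1-1/W)(\varepsilon+\varepsilon^*)\ge\tfrac{W-1}3\theta_++2u\Gamma'(W)\ge\theta+2u\Gamma'(W).$$

On this region, therefore,

$$\mathcal L(e^{\Gamma(W)}V_0)=e^{\Gamma(W)}\big[1+A(\theta-S+2u\Gamma'(W))\big]\le e^{\Gamma(W)}.$$

For $W<4$, the same divergence is at most $1+b_0\le e^{b_0}$ by (17). The divergence theorem yields

$$e^{\Gamma(16)}\Psi\le e^{b_0}\mathbb P\{W\le4\}+e^{\Gamma(16)}\mathbb P\{4<W\le16\}.$$

Finally, $\Gamma(16)=\frac{12-\log4}4\omega_++12v\ge b_0+\eta$, because $\frac{12-\log4}{4}>2.65$. ∎

### B.3 From flux to tail probability

**Lemma B.3.** *For $y\ge18$, $\ \mathbb P\{W>y\}\le\bar F(y)\big[\Psi+\mathbb P\{W>16\}\big]$.*

*Proof. Step 1: the perimeter.* Let $w=\sqrt{u/W}\in(0,1]$ and $V_1=V_0/w=\sqrt{2W}A\,n$. We have $\operatorname{div}n=\nu/\sqrt{2u}$ and $(\sqrt{2z}A(z))'=(1+2zA(z))/\sqrt{2z}$. Hence

$$\mathcal LV_1=w+\frac Aw(\nu-\varepsilon-\varepsilon^*).$$

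Consider the shell $16\le W\le y$. There, (11) gives $\nu\le\varepsilon/2$ and $\theta-S\le(4/W-1)\varepsilon\le-\varepsilon/2$. So both $\mathcal LV_0$ and $\mathcal LV_1$ are at most $1-A\varepsilon/2$. Moreover,

$$(V_1-V_0)\cdot\nabla W=2AWw(1-w)\le AW(1-w^2)=A\varepsilon .$$

Set $V=(1-\alpha)V_0+\alpha V_1$ with $\alpha=(W-16)/(y-16)$. Since $y-16\ge2$, these bounds give $\mathcal LV\le1$ on the shell. With $r=\sqrt{2y}$, the divergence theorem on the shell yields

$$rA(y)\,\sigma\{W=y\}\le\Psi+\mathbb P\{16<W\le y\}.\tag{19}$$

*Step 2: the mean curvature.* On $\{W=y\}$, inequality (11) gives $u\le W^*(1-\nu/9)$. By the arithmetic–geometric mean inequality and $y\ge9$,

$$2\sqrt{uy}\le W^*+y(1-\nu/9)\le W^*+y-\nu .$$

Dividing by $\sqrt{2u}$ shows that $g\cdot n-\operatorname{div}n\ge r$.

By convexity, the map $(g,z)\mapsto g+zn(g)$ is a bijection from $\{W=y\}\times(0,\infty)$ onto $\{W>y\}$. Its Jacobian is $\prod_i(1+zk_i)\le e^{z\operatorname{div}n}$, where $k_i\ge0$ are the principal curvatures. The product is empty when $d=1$. Along the ray, the Gaussian density is multiplied by $e^{-z\,g\cdot n-z^2/2}$. Therefore

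$$\mathbb P\{W>y\}\le\sigma\{W=y\}\int_0^\infty e^{-rz-z^2/2}dz=\frac{\bar F(y)}{1-\bar F(y)}\,rA(y)\,\sigma\{W=y\}.$$

Insert (19), write $\mathbb P\{16<W\le y\}=\mathbb P\{W>16\}-\mathbb P\{W>y\}$, and solve for $\mathbb P\{W>y\}$. ∎

*Proof of Theorem 3.2.* Lemmas B.2 and B.3 give, for $y\ge18$,

$$\mathbb P\{W>y\}\le\bar F(y)\big[1-(1-e^{-\eta})\mathbb P\{W\le4\}\big]\le\bar F(y).\tag{20}$$

This is the uncentered upper bound. It implies the centered bound when $\mathbb EW\ge1/2$.

Otherwise let $a=1/2-\mathbb EW\in(0,1/2)$. By (6), $\eta\ge2a$. Markov's inequality gives $\mathbb P\{W\le4\}\ge7/8$, and concavity gives $1-e^{-2a}\ge2a(1-e^{-1})$. So the bracket in (20) is at most $1-1.1a$.

Put $z=y+\mathbb EW\ge18$. The Mills-ratio bound $\int_r^\infty e^{-t^2/2}dt\ge\frac r{1+r^2}e^{-r^2/2}$ gives $-\bar F'(z)/\bar F(z)\le1+1/(2z)<1.1$. Since $\bar F$ is convex,

$$\mathbb P\{W>z\}\le(1-1.1a)\bar F(z)\le\bar F(z)+a\bar F'(z)\le\bar F(z+a)=\bar F(y+1/2).$$

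The matching lower bounds come from Proposition 3.4, proved next. ∎

## C Sharpness and computable certificates

*Proof of Proposition 3.4.* For two equally weighted actions, $W=v^{-1}\log\cosh(\sqrt vZ)$. As $v\downarrow0$, this converges to $Q$ pointwise. It also converges in $L^1$, because $0\le W\le Q$. Since $Q$ has a continuous law, both tail probabilities converge. For $\phi\in\mathcal F$, subtract the tangent at zero and apply Fatou's lemma. Together with (2), this shows that equality is approached.

For three equally weighted equidistant features, $\operatorname{Cov}_p(x)=\frac23I_2$. Hence $W\to W_0=|G|^2/3$ pointwise, and in $L^1$ because $W\le|G|^2/2$. The limit is exponential with mean $2/3$. The three violations follow from

$$\mathbb E(W_0-\tfrac23+\tfrac12)_+>\tfrac12=\mathbb EQ,$$

$$\mathbb P\{W_0-\tfrac23>\tfrac12\}=e^{-7/4}>0.17>\bar F(1),\qquad\mathbb P\{W_0>2\}=e^{-3}>0.049>\bar F(2).\qquad∎$$

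*Proof of Corollary 3.3.* For $0\le a<y+1/2$, Markov's inequality and Theorem 3.1 give

$$\mathbb P\{W-\mathbb EW\ge y\}\le\frac{\mathbb E(Q-a)_+^2}{(y+1/2-a)^2}.$$

The density $e^{-t}/\sqrt{\pi t}$ of $Q$ shows that $\bar F(a+z)\le e^{-z}\bar F(a)$ for $z\ge0$. Thus $\mathbb E(Q-a)_+^2\le2\bar F(a)$, and $a=y-3/2$ gives the first bound.

Integration by parts gives

$$\mathbb E(Q-a)_+^2=(a^2-a+\tfrac34)\bar F(a)+(\tfrac32-a)\sqrt{a/\pi}\,e^{-a}.$$

At $a=3/2$ this equals $\frac32\mathbb P\{|Z|>\sqrt3\}<\frac32(0.0833)<\frac18$, which gives the second bound. ∎
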